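# On Heavy Cliques in the Contradiction Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Campbell and Ibaibarriaga proved that a concept class has VC dimension at least $m$ exactly when its weighted contradiction graph of order $m$ contains a clique on $2^m$ vertices with binomially distributed edge weights. We prove a quantitative theorem that requires neither this size nor this distribution: any $N$ datasets of size $m$ that pairwise contradict on at least $w$ points shatter a set of at least $w\ln N/(33m)$ points. Together with a matching construction, this shows that the largest such clique at VC dimension $d$ has $2^{\Theta(\min\{m,\,dm/w\})}$ vertices whenever $1\le w\le m/5$. Consequently, the clique number of the heavy edges has three regimes of growth, corresponding to private learnability, PAC learnability without privacy, and non-learnability. We also show that the exact characterization of Campbell and Ibaibarriaga needs only the number of edges of weight one. Lastly, we answer their question about SQ dimension in the negative and prove a corrected version.

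## 1 Introduction

Alon, Moran, Schefler, and Yehudayoff [AMSY24] showed that the clique numbers of the contradiction graph decide whether a class is learnable under approximate differential privacy. These numbers cannot decide ordinary PAC learnability, since thresholds already have cliques of the maximum size $2^m$. Campbell and Ibaibarriaga [CI] therefore weighted each edge by the number of contradictions between its endpoints. They characterized VC dimension by *balanced cliques*: cliques on $2^m$ vertices in which every vertex meets exactly $\binom mi$ edges of weight $i$. This condition is rigid, and their theorem gives no information about smaller cliques or other weights. Here we determine how large a VC dimension is forced by the size and minimum weight of a clique.

**Section 2** fixes notation and lists the published results that we use.

In **Section 3**, we study *$w$-heavy cliques*, whose edges all have weight at least $w$. Our main result, **Theorem 3.1**, bounds the size of such a clique by
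$$\exp(33\,dm/w),$$
where $d$ is the size of the largest set shattered by the clique itself. The datasets may have arbitrary supports, and the size of the domain plays no role. **Theorem 3.2** is a more general statement about arbitrary distributions over datasets. **Theorem 3.3** shows that the smaller of our bound and the trivial bound $2^m$ is optimal up to a constant factor in the exponent.

In **Section 4**, we turn to learnability. **Theorem 4.1** separates privately learnable, PAC learnable, and non-learnable classes by the growth of their heavy cliques. In particular, exponentially large cliques rule out PAC learning as soon as their minimum weight tends to infinity, however slowly. **Theorem 4.2** is an exact result that contains the balanced clique theorem [CI, Theorem 4.1]. It also shows that deleting the edges of weight one turns the clique dimension into the VC dimension, up to an additive 1. We then give a counterexample to [CI, Question 5.4], and **Theorem 4.3** identifies the cliques that do capture SQ dimension.

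**Section 5** records what remains open.

### 1.1 Previous Work

The closest work after [CI] is that of Campbell, Ibaibarriaga, and Reyzin [CIR26]. They characterize VC dimension at least $m$ in the unweighted graph by *cube-trace cliques*, which again have $2^m$ vertices and are exactly the sets of all labelings of $m$ points. They also recover the realizable datasets from the graphs, up to relabeling. These results show what the graph determines, whereas ours bound the cliques that a class of given VC dimension can have. By an observation from their paper, our results can also be read in the unweighted graph (**Remark 2.1**).

If all datasets label the same $m$ points, Haussler's packing lemma [Hau95] bounds a $w$-heavy clique by $(O(m/w))^d$. That bound fails when supports vary, and the correct dependence on $m/w$ is then exponential. Mossel, Papadimitriou, Schapira, and Singer [MPSS09] studied shattering by pairwise distant partial labelings of a common $m$-point domain. With no restriction on VC dimension, heavy cliques correspond to coverings of complete multigraphs by bicliques. These were studied by Kim and Lee [KL23] and by Alon [Alo23], who constructs them from error-correcting codes.

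Our proof borrows three ideas. The first is the one-inclusion predictor of Haussler, Littlestone, and Warmuth [HLW94], applied to partial labelings as in [AHHM21]. The second is the square-root potential, with the associated balancing of labels, from Kearns and Mansour's analysis of decision trees [KM99]. The third is to pay in mutual information for conditioning on a random sample, as in Montanari's pinning lemma [Mon08].

## 2 Preliminaries

### 2.1 Learning Theory

Throughout, $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ is a nonempty concept class. For a labeled example $z=(x,y)$, write $\bar z=(x,-y)$. A *dataset* is a finite set $S$ of labeled examples that never contains both $z$ and $\bar z$, and $\operatorname{supp}S$ is its set of points. It is *realizable* if some concept in $\mathcal C$ agrees with it.

**Definition 2.1.** *A nonempty family $K$ of datasets* shatters *a finite set $U\subseteq\mathcal X$ if every labeling of $U$ is contained in a member of $K$. We write $\mathrm{VC}(K)$ for the largest size of a shattered set.*

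If the members of $K$ are realizable, then $\mathrm{VC}(K)$ is at most the usual VC dimension $\mathrm{VC}(\mathcal C)$.

Under the usual measurability conventions, $\mathcal C$ is PAC learnable if and only if $\mathrm{VC}(\mathcal C)<\infty$ [BEHW89]. It is learnable under approximate differential privacy if and only if its Littlestone dimension $\mathrm{LD}(\mathcal C)$, the largest depth of a shattered mistake tree, is finite [ABL+22].

**Lemma 2.1** ([HLW94, Hau95])**.** *If $F\subseteq\{\pm1\}^n$ has VC dimension at most $d$, then the subgraph of the hypercube induced by $F$ has an orientation with all out-degrees at most $d$.*

**Lemma 2.2** (Shelah, Hodges; see [ALMM19])**.** *If $\mathrm{LD}(\mathcal C)=\infty$, then for every $n$ there are $x_1,\dots,x_n\in\mathcal X$ and $h_1,\dots,h_n\in\mathcal C$ such that $h_i(x_j)=+1$ if and only if $i\le j$.*

**Definition 2.2** ([BFJ+94])**.** *$\text{SQ-DIM}(\mathcal C)$ is the supremum of those $s$ for which there are a distribution $\mathcal D$ on $\mathcal X$ and $f_1,\dots,f_s\in\mathcal C$ with $|\langle f_i,f_j\rangle_{\mathcal D}|\le1/s$ for all $i\ne j$. Here $\langle f,g\rangle_{\mathcal D}=\mathbb E_{\mathcal D}[fg]$.*

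### 2.2 Information and Codes

Relative entropy $\mathrm{KL}$ and mutual information $I$ are measured in nats. Let $S\sim\pi$ take finitely many values, let $R$ be a discrete random variable, and let $\pi_R$ be the conditional law of $S$ given $R$. For any fully supported $\mu$, and any distribution $Q$ on the values of $R$, the chain rule gives
$$\mathbb E\,\mathrm{KL}(\pi_R\|\mu)=\mathrm{KL}(\pi\|\mu)+I(S;R),\tag{1}$$
$$I(S;R)\le\mathbb E\,\mathrm{KL}(P_{R\mid S}\|Q).\tag{2}$$
For Poisson distributions we use
$$\mathrm{KL}(\mathrm{Poi}(a)\|\mathrm{Poi}(b))=a\ln(a/b)-a+b,\tag{3}$$
$$\mathbb E[a\,g(P)]=\mathbb E[P\,g(P-1)]\quad\text{for }P\sim\mathrm{Poi}(a)\text{ and bounded }g.\tag{4}$$

**Lemma 2.3** (Gilbert–Varshamov)**.** *For every $k\ge1$ there is a set of at least $e^{k/8}$ words in $\{\pm1\}^k$ with pairwise Hamming distances at least $k/4$.*

Indeed, the open balls of radius $k/4$ around a maximal such set cover the cube, and each has density at most $e^{-k/8}$ by Hoeffding's inequality.

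### 2.3 Contradiction Graphs and Heavy Cliques

**Definition 2.3** ([AMSY24, CI])**.** *The vertices of the contradiction graph $G_m(\mathcal C)$ are the realizable sequences of $m$ labeled examples, with repetitions allowed. The* weight *of a pair is*
$$\operatorname{wt}(S,T)=|\{z: z\in S,\ \bar z\in T\}|,$$
*and $S,T$ are adjacent when this number is positive.*

Repeated examples count only once in the weight. We therefore treat a clique as a family of nonempty datasets of size at most $m$. A uniformly random labeling agrees with each member with probability at least $2^{-m}$, and never agrees with two members. Hence every clique has at most $2^m$ vertices.

**Definition 2.4.** *A clique is* $w$-heavy *if all its edges have weight at least $w$. Let $\omega_{m,w}(\mathcal C)$ be the largest size of a $w$-heavy clique in $G_m(\mathcal C)$.*

**Remark 2.1.** The weights can be recovered from the unweighted graph using the repeated-example vertices of [CIR26]. Call $z$ *active* if both $z$ and $\bar z$ are realizable. Testing against the vertex $(\bar z,\dots,\bar z)$ shows that neighborhoods satisfy $N(S)\subseteq N(T)$ exactly when every active example of $S$ lies in $T$. The minimal nonempty neighborhoods are therefore the sets $\{T:\bar z\in T\}$, one for each active $z$. The weight $\operatorname{wt}(S,T)$ is the number of these sets that contain $T$ and are contained in $N(S)$. Thus $\omega_{m,w}$ is an invariant of the unweighted graph.

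## 3 Heavy Cliques and VC Dimension

This section proves the main theorem and then shows that it cannot be improved beyond the constant.

### 3.1 Large Heavy Cliques Imply Large VC Dimension

**Theorem 3.1.** *Let $w>0$, and let $K$ be a $w$-heavy clique in $G_m(\mathcal C)$. Then*
$$|K|\le\exp\big(33\,\mathrm{VC}(K)\,m/w\big).$$
*In particular, $\omega_{m,w}(\mathcal C)\le\exp(33\,\mathrm{VC}(\mathcal C)\,m/w)$.*

We deduce this from a statement that does not mention cliques: every distribution over datasets has a reweighting of bounded density under which two samples have few contradictions.

**Theorem 3.2.** *Let $K$ be a finite family of datasets with $\mathrm{VC}(K)\le d$, where $d\ge1$. Let $\mu$ be a distribution on $K$ with $\mathbb E_{S\sim\mu}|S|\le m$. For every $\beta>0$ there is a distribution $\pi$ on $K$ such that*
$$\pi(S)\le e^{\beta m}\mu(S)\ \text{ for all }S\in K,\qquad\text{and}\qquad\mathbb E_{S,T\sim\pi}\operatorname{wt}(S,T)\le\frac{27d}{\beta},$$
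*where $S$ and $T$ are independent.*

We will choose $\pi$ to minimize relative entropy plus a potential that measures disagreement. If much disagreement remained, then revealing about $9d$ random examples of $S\sim\pi$ would remove a constant fraction of it at a small cost in information. This would contradict minimality. The predictor that makes the revealed examples useful is the following.

**Lemma 3.1.** *Suppose $\mathrm{VC}(K)\le d$. One can assign to every dataset $A$ a function $h_A:\mathcal X\to\{\pm1\}$ that agrees with $A$, so that the following holds. Whenever $A$ is contained in a member of $K$, there are at most $d$ examples $z\in A$ on which $h_{A\setminus\{z\}}$ errs.*

*Proof.* For finite $U\subseteq\mathcal X$, let $K_U\subseteq\{\pm1\}^U$ consist of the labelings of $U$ that are contained in a member of $K$. Its VC dimension is at most $d$, so we may fix an orientation as in **Lemma 2.1**.

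For $x\notin\operatorname{supp}A$, put $U=\operatorname{supp}A\cup\{x\}$ and consider the two extensions of $A$ to $U$. If exactly one lies in $K_U$, let $h_A(x)$ be its label at $x$. If both do, use the label of the head of the edge between them. If neither does, use $+1$.

If $A$ is contained in a member of $K$ and $h_{A\setminus\{z\}}$ errs on $z=(x,y)\in A$, then $A$ has an outgoing edge in direction $x$ in $K_{\operatorname{supp}A}$. There are at most $d$ such edges. □

*Proof of **Theorem 3.2**.* Discarding datasets of probability zero, assume that $\mu$ has full support. For a distribution $\nu$ on $K$, define
$$p_\nu(z)=\Pr_{S\sim\nu}[z\in S],\qquad\varphi_\nu(z)=\sqrt{p_\nu(z)\,p_\nu(\bar z)},\qquad\Phi(\nu)=\sum_z\varphi_\nu(z).$$
The sum runs over labeled examples and has finitely many nonzero terms. By the AM–GM inequality, $\Phi(\mu)\le\sum_zp_\mu(z)\le m$. Let $\pi$ minimize the continuous function
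$$F(\nu)=\mathrm{KL}(\nu\|\mu)+\beta\,\Phi(\nu)$$
over all distributions on $K$. Then $F(\pi)\le F(\mu)\le\beta m$. Write $p=p_\pi$ and $\varphi=\varphi_\pi$.

**Density bound.** We claim that $\ln(\pi(S)/\mu(S))\le F(\pi)$ whenever $\pi(S)>0$. If $\pi(S)=1$, the left side equals $\mathrm{KL}(\pi\|\mu)$ and the claim is clear.

Otherwise, let $\delta_S$ be the point mass at $S$, and put $\pi_t=(\pi-t\delta_S)/(1-t)$ for $0\le t<\pi(S)$. Since $p_{\pi_t}\le p/(1-t)$, we have
$$g(t):=\mathrm{KL}(\pi_t\|\mu)+\frac{\beta\Phi(\pi)}{1-t}\ \ge\ F(\pi_t)\ \ge\ F(\pi)=g(0).$$
The support of $\pi_t$ does not depend on $t$, and the derivative of $\pi_t$ at $0$ is $\pi-\delta_S$. Hence
$$0\le g'(0)=\mathrm{KL}(\pi\|\mu)-\ln\frac{\pi(S)}{\mu(S)}+\beta\Phi(\pi).$$
This proves the claim, and with it $\pi\le e^{\beta m}\mu$.

**Weight bound.** We use the following lemma, which is proved below.

**Lemma 3.2.** *For $0<\theta<1$, the minimizer $\pi$ satisfies*
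$$M(\theta):=\sum_{z:\ \varphi(z)>\theta}\varphi(z)\ \le\ \frac{27d}{\beta}\ln\frac1\theta .$$

Since $\int_0^1\ln(1/\theta)\,d\theta=1$, the lemma gives
$$\mathbb E_{S,T\sim\pi}\operatorname{wt}(S,T)=\sum_zp(z)p(\bar z)=\sum_z\varphi(z)^2=\int_0^1M(\theta)\,d\theta\le\frac{27d}\beta.\qquad\square$$

*Proof of **Lemma 3.2**.* Let $Z=\{z:\varphi(z)>\theta\}$ and $M=M(\theta)$. We may assume that $Z$ is nonempty. The set $Z$ is closed under $z\mapsto\bar z$, and $p>0$ on $Z$. For $z\in Z$, set
$$\lambda(z)=\frac{9d}{M}\cdot\frac{\varphi(z)}{p(z)}.$$
Draw $S\sim\pi$. Given $S$, let $R=(R(z))_{z\in Z}$ have independent Poisson coordinates with means $\lambda(z)\mathbf 1[z\in S]$. By minimality, $\mathbb EF(\pi_R)\ge F(\pi)$, so (1) yields
$$\beta\big(\Phi(\pi)-\mathbb E\,\Phi(\pi_R)\big)\le I(S;R).\tag{5}$$

**Information cost.** Apply (2) with $Q$ the product of the distributions $\mathrm{Poi}(\lambda(z)p(z))$. By (3),
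$$I(S;R)\le\sum_{z\in Z}\lambda(z)p(z)\ln\frac1{p(z)}=\frac{9d}M\sum_{z\in Z}\varphi(z)\ln\frac1{p(z)}.$$
Pair $z$ with $\bar z$. Since $\varphi(z)=\varphi(\bar z)$ and $p(z)p(\bar z)=\varphi(z)^2$, we obtain
$$I(S;R)\le\frac{9d}M\sum_{z\in Z}\varphi(z)\ln\frac1{\varphi(z)}\le9d\ln\frac1\theta.\tag{6}$$

**Prediction error.** Write $h_R$ for the function that **Lemma 3.1** assigns to the dataset $\{z:R(z)>0\}\subseteq S$. Write $R-z$ for $R$ with its $z$-coordinate decreased by one. Applying (4) to each coordinate, conditionally on $S$, gives
$$\sum_{z\in Z\cap S}\lambda(z)\Pr[h_R\text{ errs on }z\mid S]=\mathbb E\Big[\sum_{z:\,R(z)>0}R(z)\,\mathbf 1[h_{R-z}\text{ errs on }z]\ \Big|\ S\Big]\le d.$$
For the inequality, a term with $R(z)\ge2$ vanishes because $z$ is still present in $R-z$. By **Lemma 3.1**, at most $d$ terms with $R(z)=1$ are nonzero.

Put $\varepsilon(z)=\Pr[h_R\text{ errs on }z\mid z\in S]$. Averaging over $S$ gives $\sum_{z\in Z}\lambda(z)p(z)\varepsilon(z)\le d$, that is,
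$$\sum_{z\in Z}\varphi(z)\varepsilon(z)\le M/9.\tag{7}$$

**Decrease of the potential.** For $z\in Z$, Bayes' rule gives
$$\mathbb E\,\varphi_{\pi_R}(z)=\varphi(z)\sum_r\sqrt{\Pr[R=r\mid z\in S]\,\Pr[R=r\mid\bar z\in S]}.$$
Each $h_r$ errs on exactly one of $z$ and $\bar z$. Split the sum accordingly and apply Cauchy–Schwarz to each part. This bounds the sum by $\sqrt{\varepsilon(z)}+\sqrt{\varepsilon(\bar z)}$. By Cauchy–Schwarz again and (7),
$$\sum_{z\in Z}\mathbb E\,\varphi_{\pi_R}(z)\le2\sum_{z\in Z}\varphi(z)\sqrt{\varepsilon(z)}\le2\sqrt{M\cdot M/9}=\frac{2M}3.$$
For $z\notin Z$ we have $\mathbb E\varphi_{\pi_R}(z)\le\varphi(z)$, by Cauchy–Schwarz and $\mathbb Ep_{\pi_R}=p$. Hence $\Phi(\pi)-\mathbb E\Phi(\pi_R)\ge M/3$. Together with (5) and (6), this gives $\beta M/3\le9d\ln(1/\theta)$. □

*Proof of **Theorem 3.1**.* We may assume $|K|\ge2$, so that $d=\mathrm{VC}(K)\ge1$ and $w\le m$. Apply **Theorem 3.2** with $\mu$ uniform on $K$ and $\beta=30d/w$. The expected weight under $\pi$ is at most $9w/10$, so Markov's inequality gives
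$$\Pr_{S,T\sim\pi}[\operatorname{wt}(S,T)<w]\ge1/10.\tag{8}$$
As $K$ is $w$-heavy, this event occurs only when $S=T$. Therefore
$$\frac1{10}\le\sum_S\pi(S)^2\le\max_S\pi(S)\le\frac{e^{30dm/w}}{|K|}.$$
Finally, $\ln10<3\le3dm/w$. □

Inequality (8) holds for any starting distribution $\mu$. Combining it with the density bound gives a version of the theorem that tolerates light and missing edges.

**Corollary 3.1.** *Under the hypotheses of **Theorem 3.2**, for every $w>0$,*
$$\Pr_{S,T\sim\mu}[\operatorname{wt}(S,T)<w]\ge\tfrac1{10}\exp(-60\,dm/w).$$

### 3.2 A Matching Construction

To match **Theorem 3.1**, we place an error-correcting code at every node of a tree. The size of the clique grows exponentially with the depth, while the VC dimension stays bounded.

**Theorem 3.3.** *For every integer $d\ge1$ there is a class $\mathcal C_d$ of VC dimension at most $d$ such that, for all integers $m,w$ with $1\le w\le m/5$,*
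$$\ln\omega_{m,w}(\mathcal C_d)\ge\tfrac1{80}\min\{m,\ dm/w\}.$$
*Every class $\mathcal C$ of VC dimension at most $d$ satisfies $\ln\omega_{m,w}(\mathcal C)\le33\min\{m,\ dm/w\}$.*

*Proof.* The upper bound combines **Theorem 3.1** with $\omega_{m,w}\le2^m$.

For the lower bound, fix $m$ and $w$, and let $k=\min\{d,w\}$. Take the code of length $k$ from **Lemma 2.3** and repeat each coordinate $\lceil4w/k\rceil$ times. The resulting code $B$ has at least $e^{k/8}$ words, minimum distance at least $w$, and length $\ell\le4w+k\le5w$.

Form a complete tree of depth $D=\lfloor m/(5w)\rfloor\ge m/(10w)$ in which the children of each internal node are indexed by $B$. Give every internal node its own block of $\ell$ points. Each leaf defines a concept as follows. The block of a node on the path to the leaf is labeled by the word indexing the next node of the path, and every other point is labeled $-1$.

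Restricting this concept to the blocks on its path gives a dataset of size $D\ell\le m$. The datasets of two leaves contradict on at least $w$ points in the block where their paths separate. We obtain a $w$-heavy clique of size $|B|^D\ge\exp(km/(80w))$.

Let $\mathcal C_d$ contain these concepts for all pairs $(m,w)$, using disjoint domains and extending each concept by $-1$. Consider points $x,x'$ in the blocks of distinct nodes $u,u'$. If neither node is an ancestor of the other, no concept is $+1$ on both points. If $u$ is an ancestor of $u'$, then the label $+1$ at $x'$ forces the path through $u'$, and so determines the label at $x$. Thus a shattered set lies in one block. It contains at most one copy of each original coordinate, so its size is at most $d$. □

## 4 Learnability in the Weighted Contradiction Graph

We now apply heavy cliques to the three notions of learning considered in [CI]: PAC, private, and statistical query learning.

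### 4.1 PAC and Private Learnability

**Theorem 4.1.** *Let $d=\mathrm{VC}(\mathcal C)$ and $L=\mathrm{LD}(\mathcal C)$. The following hold for all integers $m,w$ with $1\le w\le m/4$.*

1. *If $L<\infty$, then $\omega_{m,w}\le(4m/w)^L$.*
2. *If $L=\infty$ and $d<\infty$, then $2^{\lfloor m/w\rfloor}\le\omega_{m,w}\le e^{33dm/w}$.*
3. *If $d=\infty$, then $e^{m/8}\le\omega_{m,w}\le2^m$.*

*Proof.* For item 1, we insert weights into the balanced-example argument of [AMSY24] and induct on $L$. Let $K$ be a $w$-heavy clique with $|K|\ge2$, and let $p_\pm(x)$ be the fraction of its members that contain $(x,\pm1)$. The average weight over all $|K|^2$ ordered pairs is at least $w/2$, so
$$\frac w2\le\sum_x2p_+(x)p_-(x)\le2m\max_x\min\{p_+(x),p_-(x)\}.$$
Choose $x$ with both fractions at least $w/(4m)$. Both subclasses $\{h\in\mathcal C:h(x)=y\}$ are nonempty. Hence $L\ge1$, and for some $y$ this subclass has Littlestone dimension at most $L-1$. The members of $K$ containing $(x,y)$ form a $w$-heavy clique for that subclass, so $|K|\,w/(4m)\le(4m/w)^{L-1}$.

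In item 2, the upper bound is **Theorem 3.1**. For the lower bound, put $k=\lfloor m/w\rfloor$ and apply **Lemma 2.2** with $n=2^kw$. For $0\le a<2^k$ let $g_a=h_{aw+1}$, and for $1\le b<2^k$ let $B_b=\{x_j:(b-1)w<j\le bw\}$. Then $g_a$ is identically $+1$ on $B_b$ if $a<b$, and identically $-1$ on $B_b$ otherwise.

Binary search therefore identifies $a$ by querying $k$ blocks. Let $S_a$ be the restriction of $g_a$ to the blocks queried, so that $|S_a|=kw\le m$. Two different searches separate at a block that they label oppositely. Hence the $2^k$ datasets $S_a$ form a $w$-heavy clique.

For item 3, place the code of **Lemma 2.3** on a shattered set of $m$ points. □

**Corollary 4.1.** *Let $\mathcal C$ be a concept class and $d=\mathrm{VC}(\mathcal C)$.*

1. *Fix any integer sequence $w(m)\to\infty$ with $w(m)\le m/4$. Then $\mathcal C$ is PAC learnable if and only if $\omega_{m,w(m)}=2^{o(m)}$.*
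2. *We have $e^{d/8}\le\sup_m\omega_{m,m/4}\le e^{132d}$. In particular, $\mathcal C$ is PAC learnable if and only if the sequence $\omega_{m,m/4}$ is bounded.*

*Proof.* The upper bounds follow from **Theorem 3.1**. The lower bounds follow by placing the code of **Lemma 2.3** on shattered sets. □

The condition $w(m)\to\infty$ cannot be dropped, by item 2 of **Theorem 4.1**.

### 4.2 Exact Characterizations by Edges of Weight One

For cliques of extremal size, it is enough to know which edges have weight one.

**Theorem 4.2.** *Let $K$ be a clique in $G_m(\mathcal C)$.*

1. *If $|K|=2^m$, then $K$ has at least $m2^{m-1}$ edges of weight one. Equality holds if and only if $K$ consists of all labelings of one set of $m$ points.*
2. *If $K$ has no edge of weight one, then $|K|\le2^{m-1}$. Equality holds if and only if $K$ consists of all labelings of one set of $m$ points that have a prescribed product of labels.*

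*Proof.* The "if" directions are immediate. Let $U$ be the union of the supports of the members of $K$. For $S\in K$, let $Q_S\subseteq\{\pm1\}^U$ be the subcube of labelings that agree with $S$. These subcubes are disjoint, and $Q_S$ has density $2^{-|S|}\ge2^{-m}$. A superscript $x$ will denote flipping the label at $x$.

In item 1, the subcubes partition the cube, and every member has size $m$. Fix $S\in K$ and $x\in\operatorname{supp}S$. Some $Q_T$ meets $Q_{S^x}$, and any such $T$ contradicts $S$ at $x$ and nowhere else. So $S$ meets at least $m$ edges of weight one, at least one for each $x$.

If the total is $m2^{m-1}$, then $T$ is unique for every $S$ and $x$. Thus $Q_{S^x}\subseteq Q_T$, and comparing sizes gives $T=S^x$. The clique is closed under flipping labels, so it consists of all labelings of $\operatorname{supp}S$.

For item 2, let $A=\bigcup_SQ_S$ and let $\alpha$ be its density. Since no edge has weight one,
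$$u\in Q_S\ \text{ and }\ x\in\operatorname{supp}S\quad\Longrightarrow\quad u^x\notin A.\tag{9}$$
For $v\notin A$, put $J(v)=\{x:v^x\in A\}$. We claim that
$$v^x\in Q_S\quad\Longrightarrow\quad J(v)\subseteq\operatorname{supp}S.\tag{10}$$
Indeed, $x\in\operatorname{supp}S$ because $v\notin Q_S$. If $x'\notin\operatorname{supp}S$, then $(v^x)^{x'}\in Q_S$, and (9) gives $v^{x'}\notin A$.

In particular, $|J(v)|\le m$ for every $v\notin A$. Count the hypercube edges between $A$ and its complement from both sides, and divide by $2^{|U|}$. Since $k2^{-k}$ is nonincreasing on the positive integers,
$$m|K|2^{-m}\le\sum_{S\in K}|S|2^{-|S|}\le m(1-\alpha)\le m\big(1-|K|2^{-m}\big).$$
Hence $|K|\le2^{m-1}$.

If equality holds, then every member has size $m$, and $|J(v)|=m$ for every $v\notin A$. Take $u\in Q_S$ and distinct $x,x'\in\operatorname{supp}S$, and let $v=u^x$. By (10), $J(v)=\operatorname{supp}S$, so $v^{x'}\in Q_T$ for some $T\in K$. By (10) again, $\operatorname{supp}T=\operatorname{supp}S$. Thus $T$ is $S$ with the labels at $x$ and $x'$ flipped. It follows that $K$ contains all $2^{m-1}$ labelings of $\operatorname{supp}S$ with the same product as $S$, and therefore equals this family. □

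**Corollary 4.2.** *$\mathrm{VC}(\mathcal C)\ge m$ if and only if $G_m(\mathcal C)$ has a clique on $2^m$ vertices with at most $m2^{m-1}$ edges of weight one. Moreover,*
$$\mathrm{VC}(\mathcal C)\ \le\ \sup\{m:\omega_{m,2}(\mathcal C)=2^{m-1}\}\ \le\ \mathrm{VC}(\mathcal C)+1.$$

*Proof.* Apply **Theorem 4.2**, noting that the labelings of $m$ points with a prescribed product shatter any $m-1$ of those points. □

A balanced clique on $2^m$ vertices has exactly $m2^{m-1}$ edges of weight one, so the first statement implies [CI, Theorem 4.1]. The second should be compared with the clique dimension $\sup\{m:\omega_{m,1}=2^m\}$, whose finiteness characterizes approximately private learnability [AMSY24].

### 4.3 SQ Dimension and Heavy Cliques

Question 5.4 of [CI] concerns classes that have, for every $m=t\log t$, a clique on $t$ vertices with all weights $\Omega(t)$. It asks whether such a class must have SQ dimension greater than $m$. The answer is no.

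**Example 4.1.** *Thresholds on the real line have such cliques, but their SQ dimension is at most $3$.*

The cliques come from item 2 of **Theorem 4.1** with $w=\lfloor m/\lceil\log_2t\rceil\rfloor=\Omega(t)$. Now suppose that $s$ thresholds have pairwise correlations at most $1/s$ in absolute value, and list them in order. The disagreement probabilities of consecutive thresholds sum to that of the first and last. Hence $(s-1)(1-1/s)\le1+1/s$, which forces $s\le3$.

Campbell and Ibaibarriaga expected some variant of their question to hold. One does, provided that the weights approach $m/2$. Define
$$Q(\mathcal C)=\sup\big\{t\ge1:\ \omega_{m,(1-1/t)m/2}(\mathcal C)\ge t\text{ for some }m\big\},$$
where $t$ ranges over integers.

**Theorem 4.3.** *$Q(\mathcal C)$ and $\text{SQ-DIM}(\mathcal C)$ are polynomially related. Precisely, for integers $s,t\ge2$:*

1. *If $Q(\mathcal C)\ge22s^3$, then $\text{SQ-DIM}(\mathcal C)\ge s$.*
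2. *If $\text{SQ-DIM}(\mathcal C)\ge8t\lceil64t^2\ln t\rceil$, then $Q(\mathcal C)\ge t$.*

*Proof.* For item 1, take a clique $S_1,\dots,S_t$ in some $G_m(\mathcal C)$ with $t\ge22s^3$ and all weights at least $(1-1/t)m/2$. Let $q(x)$ be the fraction of its members whose support contains $x$, so that $\sum_xq(x)\le m$. The average weight over all $t^2$ ordered pairs is at least $(1-1/t)^2m/2$ and at most $\sum_xq(x)^2/2$. Therefore
$$\sum_xq(x)(1-q(x))\le2m/t.$$
The left side is the mean of the numbers $a_i=\sum_{x\in\operatorname{supp}S_i}(1-q(x))$. Call $i$ *good* if $a_i\le4m/t$. At least $t/2$ indices are good.

Let $\mathcal D$ be proportional to $q$, so that $\mathcal D(x)\ge q(x)/m$, and choose $h_i\in\mathcal C$ agreeing with $S_i$. For distinct good $i,j$,
$$\Pr_{\mathcal D}[h_i\ne h_j]\ge\frac{\operatorname{wt}(S_i,S_j)-a_i}{m}\ge\frac12-\frac9{2t}.$$
Thus $\langle h_i,h_j\rangle_{\mathcal D}\le9/t\le1/s$.

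It remains to remove large negative correlations. For a good $i$, let $J$ be the set of good $j$ with $\langle h_i,h_j\rangle_{\mathcal D}<-1/s$. By Cauchy–Schwarz,
$$\frac{|J|^2}{s^2}\le\Big\|\sum_{j\in J}h_j\Big\|_{\mathcal D}^2\le|J|+\frac{9|J|^2}t\le10|J|,$$
so $|J|\le10s^2$. Greedy selection now gives at least $(t/2)/(10s^2+1)\ge s$ concepts with all pairwise correlations in $[-1/s,1/s]$.

For item 2, we adapt the sampling argument of [CI, Theorem 4.2 and Lemma 4.2]. Put $m=\lceil64t^2\ln t\rceil$ and $s=8tm$, and take $\mathcal D$ and $f_1,\dots,f_s$ as in **Definition 2.2**. We may assume that $\mathcal D$ is finitely supported, by keeping one point for each value of $(f_1,\dots,f_s)$. For a point $x$, the function $g=\sum_if_i(x)f_i$ satisfies $s^2\mathcal D(x)\le\mathbb E_{\mathcal D}[g^2]\le2s$. Hence $\mathcal D(x)\le2/s$.

Draw $m$ independent points from $\mathcal D$. The expected number of pairs of draws that coincide is less than $m^2/s=m/(8t)$. So with probability greater than $1/2$ there are at most $m/(4t)$ such pairs.

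Any two of $f_1,\dots,f_t$ disagree with probability at least $1/2-1/(8t)$. By Hoeffding's inequality, they disagree on fewer than $(1/2-1/(4t))m$ draws with probability at most $e^{-m/(32t^2)}\le t^{-2}$. So with probability greater than $1/2$ this happens for no pair.

Fix a sample for which both conclusions hold, and label it by each of $f_1,\dots,f_t$. The resulting vertices pairwise contradict on at least $(1-1/t)m/2$ distinct points. □

## 5 Future Work

At VC dimension $d\ge1$, **Theorem 3.1** bounds $\omega_{m,w}$ by an exponential with base below $2$ once $w\ge48d$. At $w=1$ no such bound is possible. At $w=2$, **Theorem 4.2** gives only $\omega_{m,2}<2^{m-1}$ for $m\ge d+2$, and we have not proved an exponential gap.

**Question 5.1.** *Is there, for each $d$, a constant $c_d>0$ such that every class of VC dimension $d$ satisfies $\omega_{m,2}\le(2-c_d)^m$ for all $m$?*

We also made no attempt to optimize the exponents in **Theorem 4.3**.

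**Question 5.2.** *What are the best polynomial relations between $Q(\mathcal C)$ and $\text{SQ-DIM}(\mathcal C)$?*
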